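\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\eop}{\hfill$\blacksquare$\medskip}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Proper Bayes minimax estimation of location parameters of exponential distributions with ordered scale parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the scale parameters of several exponential populations are known to be ordered, the best affine equivariant estimator (BAEE) of each location parameter can be improved. We ask whether an improvement can come from a proper prior. For any partial order on the scales and all sample sizes of at least two, we prove that under scaled squared error loss a location parameter has a proper Bayes minimax estimator if and only if its scale is known to be at least as large as another scale. Thus for two populations with $\sigma_1\le\sigma_2$, the parameter $\mu_2$ has such an estimator and $\mu_1$ has none; without the restriction neither has one. In the affirmative case we prove more, for convex losses satisfying a growth condition. Given any minimax estimator and any $\kappa<1$, there is an admissible proper Bayes estimator whose risk reduction over the BAEE exceeds $\kappa$ times that of the given estimator at every parameter point. These estimators solve a restricted Bayes problem; their priors are not obtained in closed form. The results also hold for type-II censoring, progressive type-II censoring and record values.

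\noindent\textit{MSC2020:} 62C10, 62C15, 62C20, 62F30
\end{abstract}

\section{Introduction}
In life testing, the location parameter of an exponential distribution is a guarantee time and the scale parameter is the mean life beyond that time. It is often known which of two components has the larger failure rate, while nothing is known about their guarantee times. The order restriction then concerns only nuisance parameters. We show that it nevertheless decides whether the Bayes and minimax principles can be reconciled in estimating a guarantee time.

Let $X_{j1},\ldots,X_{jn_j}$, $n_j\ge2$, $j=1,\ldots,k$, be independent random samples from the densities $\sigma_j^{-1}\exp\{-(x-\mu_j)/\sigma_j\}$, $x>\mu_j$, with all parameters unknown. Put $X_{j(1)}=\min_lX_{jl}$ and $T_j=\sum_l(X_{jl}-X_{j(1)})$. These statistics are sufficient, and
\begin{equation}\label{model}
X_{j(1)}=\mu_j+\sigma_jU_j/n_j,\qquad T_j=\sigma_jV_j,
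\end{equation}
where $U_j\sim Exp(1)$ and $V_j\sim Gamma(m_j,1)$ are all independent and $m_j=n_j-1$. Our proofs use only $n_j\ge1$ and $m_j\ge1$. Given a strict partial order $\prec$ on $\{1,\ldots,k\}$, the parameter space is
$$\Omega=\{\mu_j\in\mathbb R,\ \sigma_j>0:\ \sigma_j\le\sigma_l\text{ whenever }j\prec l\}.$$
We call $\sigma_i$ \emph{minimal} if there is no $j\prec i$. We estimate $\mu_i$ under the loss $L((\delta-\mu_i)/\sigma_i)$, where $L$ satisfies the following conditions.
\begin{itemize}
\item[(C1)] $L$ is convex, $L(0)=0$, and $L(t)>0$ for $t\ne0$.
\item[(C2)] For some $C<\infty$ and $0<a<n_i$, we have $L(t)\le Ce^{at}$ and $L(-2t)\le C(1+L(-t))$ for all $t\ge0$.
\end{itemize}
These conditions cover $|t|^p$ for $p\ge1$ and the linex loss $e^{at}-at-1$ for $0<a<n_i$. They exclude the linex loss with $a<0$. An estimator is \emph{proper Bayes} if it minimizes the Bayes risk under this loss for some probability measure on $\Omega$. Admissibility always refers to the class of all estimators.

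We next review earlier work. Vijayasree, Misra and Singh \cite{VMS} obtained truncated estimators that dominate the BAEE under ordered scales and quadratic loss. Patra, Petropoulos, Bajpai and Garg \cite{PPBG}, whose paper is our starting point, treated two populations under a general bowl-shaped loss. With the methods of Brewster and Zidek \cite{BZ} and Kubokawa \cite{Ku}, they derived Stein-type improvements and an improvement that is generalized Bayes for an improper prior. Bajpai, Patra and Kayal \cite{BPK} gave truncated improvements for $k$ populations under linex loss. For a single population and quadratic loss, Rukhin and Strawderman \cite{RS} showed that the BAEE of a sufficiently low or high quantile is inadmissible, and this includes the location parameter. Rukhin \cite{Ru} proved admissibility for the intermediate quantiles. For high quantiles he found a generalized Bayes minimax rule that is admissible among scale equivariant rules.

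Proper Bayes minimax estimators are best known as a phenomenon of higher dimensions. Strawderman \cite{S71,S72} constructed them for a normal mean in five or more dimensions, and showed that no spherically symmetric ones exist in fewer. Further constructions are due to Fourdrinier, Strawderman and Wells \cite{FSW} and to Bhagwat, Strawderman and George \cite{BSG}. Hodges and Lehmann \cite{HL52} proposed to minimize a Bayes risk subject to a bound on the maximum risk, and related the solutions to Bayes rules for mixtures of priors. When the bound is exactly the minimax value and the parameter space is not compact, a proper mixture need not exist. For a univariate normal mean, for instance, the only minimax estimator is not proper Bayes.

In this article the estimand is one-dimensional and unrestricted. We prove the following results.
\begin{itemize}
\item[(i)] If $\sigma_i$ is minimal, no proper Bayes estimator of $\mu_i$ is minimax under squared error loss (Theorem \ref{neg}).
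\item[(ii)] If $\sigma_i$ is not minimal and (C1)--(C2) hold, admissible proper Bayes minimax estimators of $\mu_i$ exist. Indeed, for every prior with a positive density and finite second logarithmic moments, the minimax estimator with the least Bayes risk is one of them (Theorem \ref{main}).
\item[(iii)] If $\sigma_i$ is not minimal and (C1)--(C2) hold, such estimators can retain any fraction $\kappa<1$ of the risk reduction of any minimax estimator, at all parameter points simultaneously (Corollary \ref{retain}).
\end{itemize}
Statement (iii) applies to every improvement on the BAEE, equivariant or not. To our knowledge, no proper Bayes minimax estimator has been published for this model.

The paper is arranged as follows. Section \ref{s2} establishes the minimaxity of the BAEE and proves (i). Section \ref{s3} proves (ii) and (iii). Section \ref{s4} treats censored samples and records, and Section \ref{s5} concludes.

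\section{Estimation of $\mu_i$ when $\sigma_i$ is minimal}\label{s2}
Until Subsection \ref{s22} the index $i$ is arbitrary. Put $X_j=n_jX_{j(1)}$ and $\theta_j=n_j\mu_j$, and replace $L(t)$ by $L(t/n_i)$. Then $X_j=\theta_j+\sigma_jU_j$, the estimand is $\theta_i$, and (C2) holds with $0<a<1$. We drop the index $i$ from $X_i,T_i,U_i,V_i,\theta_i,\sigma_i$ and $m_i$.

A parameter point is denoted by $\omega$ and the density of the data by $p_\omega$. We write $L_\delta=L((\delta-\theta)/\sigma)$ and $R(\omega,\delta)=E_\omega L_\delta$. The letter $C$ denotes a positive constant that may change from line to line. By convexity it suffices to consider nonrandomized functions of the sufficient statistic. Since $X>\theta$, replacing $\delta$ by $\min(\delta,X)$ never increases the loss.

Let $L'$ be the right derivative of $L$. By (C2) and convexity there is a $p$ such that
\begin{equation}\label{growth}
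L(u-v)+|L'(u-v)|\le Ce^{au}(1+v)^p,\qquad u,v\ge0.
\end{equation}
The function $t\mapsto EL'(U-t)$ is continuous and strictly decreasing on $[0,\infty)$. It is positive at $0$ and negative for large $t$. Hence the BAEE is $\delta_0=X-c_0T$, where $c_0>0$ is the unique solution of
\begin{equation}\label{c0}
E[L'(U-c_0V)V]=0 .
\end{equation}
Its risk is a constant $R_0$. The \emph{gain} of an estimator $\delta$ is
$$G_\delta(\omega)=R_0-R(\omega,\delta).$$
It is concave in $\delta$ and never exceeds $R_0$.

\subsection{Minimaxity of the BAEE}
\begin{lemma}\label{compact}
Let $\delta^{(l)}\le X$ be estimators with $\limsup_lR(\omega,\delta^{(l)})<\infty$ for every $\omega$. Then there is an estimator $\delta\le X$ such that
$$\int R(\omega,\delta)\,d\pi\le\limsup_l\int R(\omega,\delta^{(l)})\,d\pi$$
for every probability measure $\pi$, and in particular for point masses.
\end{lemma}
\pf For nonnegative measurable functions $f_l$ on a probability space, there are finite convex combinations of $f_l,f_{l+1},\ldots$ that converge almost surely in $[0,\infty]$ as $l\to\infty$ \cite[Lemma A1.1]{DS}. Apply this to $X-\delta^{(l)}$, with a probability equivalent to Lebesgue measure, and call the limit $X-\delta$. Convexity and Fatou's lemma give the inequality. The limit is finite almost everywhere because $L(-\infty)=\infty$. \eop

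The next result is of a familiar type; compare \cite{MS}.
\begin{theorem}\label{minimax}
Under (C1)--(C2), $\delta_0$ is minimax on $\Omega$. Thus $\delta$ is minimax if and only if $G_\delta\ge0$ on $\Omega$.
\end{theorem}
\pf Let $\delta\le X$ have maximum risk $R_1<\infty$. Given $l\ge1$, fix $\theta_j=0$ for $j\ne i$, $\sigma_j=1/l$ for $j\prec i$, and $\sigma_j=l$ for all other $j\ne i$. Averaging $\delta$ over the samples $j\neq i$ gives a function of $(X,T)$ whose risk is at most $R_1$ when $1/l\le\sigma\le l$. By Lemma \ref{compact} with $k=1$, some function of $(X,T)$ has risk at most $R_1$ for all $(\theta,\sigma)$. In the one-sample problem the best equivariant estimator is minimax, by the Hunt--Stein theorem for the affine group \cite{Ki}. Hence $R_1\ge R_0$. \eop

\subsection{Nonexistence of proper Bayes minimax estimators}\label{s22}
\begin{theorem}\label{neg}
Let $k\ge1$, let $\sigma_i$ be minimal and let $L(t)=t^2$. Then no proper Bayes estimator of $\mu_i$ is minimax.
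\end{theorem}
No symmetry or smoothness of the prior is assumed. The proof uses a differential inequality in the manner of Hodges and Lehmann \cite{HL51}.

\medskip
\pf Put $\nu=m+1$, so that $c_0=1/\nu$. Let $S=X+T$, and let $Y$ denote the data from the other populations, with density $p_\omega(y)$. Suppose that $\delta$ is minimax and is Bayes for a probability measure $\Pi$. Write
$$\delta=X-\frac T\nu\{1+g(S,T,Y)\}.$$
Choose a compact set $\Omega_0$ with $\Pi(\Omega_0)>0$, and a number $b$ such that all $\theta_j<b$ on $\Omega_0$. Let $f$ be a Lipschitz probability density supported in $[b+2,b+3]$. In all expectations below we fix $\theta_j=b$ and $\sigma_j=1$ for $j\ne i$. As $\sigma_i$ is minimal, every $\theta\in\mathbb R$ and $\sigma\in(0,1]$ then gives a point of $\Omega$. Define
$$\bar g(t)=\one(t\le1)\int f(s)Eg(s,t,Y)\,ds,\qquad F(\sigma)=E[V\bar g(\sigma V)].$$

\emph{Step 1: minimaxity gives $F(\sigma)\le C\sigma$.} The inequality $R(\omega,\delta)\le R_0$ reads
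\begin{equation}\label{mm}
E[V^2g^2]\le2E[Vg(\nu U-V)].
\end{equation}
In particular $E[V^2g^2]\le C$. We have $S=\theta+\sigma(U+V)$. So $D=f(\theta)-f(S)\one(T\le1)$ satisfies $|D|\le C\sigma(U+V)$, and $D=0$ unless $\theta$ is within distance $U+V$ of $[b+2,b+3]$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{err}
\int E\big[|D|\,V|g|\,(1+U+V)\big]\,d\theta\le C\sigma .
\end{equation}
It follows that $\int E[f(S)\one(T\le1)V|g|(1+U+V)]\,d\theta<\infty$. This justifies the uses of Fubini's theorem below and gives $\int_0^1|\bar g(t)|t^{\nu-1}dt<\infty$.

For fixed $U$ and $V$, the map $\theta\mapsto S$ is a translation. Therefore
\begin{align*}
\int E[f(S)\one(T\le1)Vg]\,d\theta&=F(\sigma)=\frac1{\Gamma(m)}\int_0^1\bar g(t)(t/\sigma)^\nu e^{-t/\sigma}\frac{dt}t,\\
\int E[f(S)\one(T\le1)Vg(\nu U-V)]\,d\theta&=E[V(\nu-V)\bar g(\sigma V)]=-\sigma F'(\sigma).
\end{align*}
Put $Q(\sigma)=\int f(\theta)E[V^2g^2]\,d\theta$, which is bounded. From (\ref{mm}) and (\ref{err}) we get $Q\le-2\sigma F'+C\sigma$ and $F^2\le2Q+C\sigma$. So $F$ is bounded, and for some constant $C_1>0$ the function $F_1(\sigma)=F(\sigma)-C_1\sigma$ satisfies
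$$\sigma F_1'(\sigma)\le-F(\sigma)^2/4,\qquad0<\sigma\le1 .$$
Suppose that $F_1(\sigma_0)>0$ for some $\sigma_0$. Then $F\ge F_1\ge F_1(\sigma_0)$ on $(0,\sigma_0]$, and the inequality forces $F_1(\sigma)\to\infty$ as $\sigma\to0$. This is impossible. Hence $F(\sigma)\le C_1\sigma$ on $(0,1]$.

\emph{Step 2: a proper prior gives $\int_\sigma^1F(v)\,dv/v\to\infty$.} For $t>0$ let
$$A(s,t,y)=\int\one(\theta<s-t)\,\sigma^{-\nu-2}e^{-(s-\theta)/\sigma}p_\omega(y)\,d\Pi(\omega),\qquad B(s,t,y)=\int_t^\infty A(s,v,y)\,dv .$$
Thus $B$ is given by the same integral as $A$, with $(s-t-\theta)^+$ in place of the indicator. Both integrands are bounded in $\omega$. The Bayes estimator equals $X-B/A$ almost everywhere on $\{A>0\}$.

Consider the region where $s\in[b+2,b+3]$, $t\le1$ and $x_j>b$ for $j\ne i$. The contribution of $\Omega_0$ shows that, in this region, $A>0$ and
\begin{equation}\label{lowB}
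\log B\ge-C\Big\{1+\sum_{j\ne i}(x_j-b+t_j+|\log t_j|)\Big\}.
\end{equation}
Moreover $1+g=\nu B/(tA)>0$ there, and so, almost everywhere,
\begin{equation}\label{logder}
t\frac\partial{\partial t}\log(t^\nu B)=\frac{\nu g}{1+g}\le\nu g .
\end{equation}
For $0<t\le1$ put $\Psi(t)=\int f(s)E\log\{t^\nu B(s,t,Y)\}\,ds$. By (\ref{lowB}), $\Psi(t)>-\infty$. Both $f$ and the density of $Y$ are bounded, so Jensen's inequality gives
$$e^{\Psi(t)}\le C\iint t^\nu B(s,t,y)\,ds\,dy=C\int(t/\sigma)^\nu e^{-t/\sigma}\,d\Pi(\omega).$$
Since $\Pi$ is finite, the right side is bounded and tends to $0$ as $t\to0$.

Let $I(t)=\int_t^\infty\bar g(v)\,dv/v$. It vanishes for $t\ge1$, and (\ref{logder}) gives $\nu I(t)\ge\Psi(1)-\Psi(t)$ for $t\le1$. Hence $I$ is bounded below and $I(t)\to\infty$ as $t\to0$. Also $E[V|I(V)|]\le C\int_0^1|\bar g(t)|t^{\nu-1}dt<\infty$. By Fatou's lemma,
$$\int_\sigma^1F(v)\frac{dv}v=E[VI(\sigma V)]-E[VI(V)]\longrightarrow\infty\qquad(\sigma\to0).$$
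By Step 1 the left side is at most $C_1$, which is a contradiction. \eop

\section{Improved estimation of $\mu_i$ when $\sigma_i$ is not minimal}\label{s3}
Conditions (C1)--(C2) are assumed throughout this section. We shall minimize a Bayes risk subject to a constraint on the risk at every parameter point. The Lagrange multiplier of this constraint is added to the prior, and the difficulty is to show that its mass is finite. We do so by proving that a violation of the constraint by $\varepsilon$ can be removed at a cost of order $\varepsilon$ in Bayes risk. Put
$$r=|\theta|+\sigma,\qquad\ell=1+\log(r/\sigma).$$

\subsection{Improvement over the BAEE at every parameter point}
We first need an estimator whose gain decays only logarithmically. It uses the $i$-th sample alone. The idea of changing the constant of the BAEE on a set $\{|X|\le zT\}$ is due to Brown \cite{Br}, who used it for scale parameters. Here we average such changes over $z$.

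\begin{theorem}\label{slack}
There are constants $z_0\ge e$, $b\in(0,c_0]$ and $w_0>0$ such that the estimator
$$\delta_S=\delta_0+bT\psi,\qquad\psi=\frac1{\log\max\{|X|/T,\,z_0\}},$$
satisfies $\delta_S\le X$ and $G_{\delta_S}\ge w_0/\ell^2$ for all $(\theta,\sigma)$.
\end{theorem}
\pf Since $\psi\le1$, we have $\delta_S\le X$. By scale equivariance we may take $\sigma=1$. Let $p_V$ be the density of $V$, and put
$$\Phi(u,v)=\int_0^vL'(u-c_0t)\,t\,p_V(t)\,dt,\qquad\varphi(v)=E\Phi(U,v).$$
The function $EL'(U-c_0t)$ is strictly decreasing and positive at $0$, and $\varphi(\infty)=0$ by (\ref{c0}). Hence $\varphi>0$ on $(0,\infty)$, and $\varphi(v)\ge v^{m+1}/C$ for $v\le1$. Define
$$J_z=E[L'(U-c_0V)V\one(|X|>zV)]=E\Phi(U,|\theta+U|/z).$$
By (\ref{growth}), $|\partial_v\Phi|\le Ce^{au}v^m$ and $|\Phi|+v|\partial_v\Phi|\le Ce^{au}$. These two bounds give, respectively,
\begin{equation}\label{Jerr}
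|J_z-\varphi(|\theta|/z)|\le C\frac{(1+|\theta|)^m}{z^{m+1}},\qquad|J_z-\varphi(|\theta|/z)|\le\frac C{|\theta|}.
\end{equation}
For the second inequality, use $\big|\log|1+U/\theta|\big|\le2U/|\theta|$ when $U\le|\theta|/2$, and $1\le2U/|\theta|$ otherwise.

By the first inequality there is a $\theta_0\ge1$ such that $J_z\ge(|\theta|/z)^{m+1}/C$ when $\theta_0\le|\theta|\le z$. For $|\theta|\le\theta_0$, dominated convergence shows that, as $z\to\infty$,
$$z^{m+1}J_z=\frac1{\Gamma(m)}E\int_0^{|\theta+U|}L'(U-c_0t/z)\,t^me^{-t/z}dt\longrightarrow\frac{E[L'(U)|\theta+U|^{m+1}]}{(m+1)\Gamma(m)}$$
uniformly in $\theta$. The limit is continuous and positive. So for some $z_1\ge e$,
\begin{equation}\label{Jpos}
J_z\ge C^{-1}\{(1+|\theta|)/z\}^{m+1}\qquad\text{whenever }z\ge\max(z_1,|\theta|).
\end{equation}

Let $z_0\ge z_1$. We have $\psi=\int_{z_0}^\infty\one(|X|\le zV)\,dz/(z\log^2z)$. Hence, by (\ref{c0}),
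$$J:=-E[L'(U-c_0V)V\psi]=\int_{z_0}^\infty\frac{J_z\,dz}{z\log^2z}.$$
If $|\theta|>z_0$, the range $|\theta|\le z\le2|\theta|$ contributes at least $1/(C\ell^2)$, by (\ref{Jpos}). The remaining range contributes at least $-C/|\theta|$, by (\ref{Jerr}). These constants do not depend on $z_0$. Fix $z_0$ so large that $C/|\theta|\le1/(2C\ell^2)$ for $|\theta|>z_0$. For $|\theta|\le z_0$, (\ref{Jpos}) bounds $J$ below by a positive constant. Thus $J\ge1/(C\ell^2)$ for all $\theta$.

Put $d=bV\psi$. By convexity,
$$G_{\delta_S}\ge bJ-E\big[d\{L'(U-c_0V+d)-L'(U-c_0V)\}\big].$$
From $1+|\theta|\le(1+U+V)\max\{|X|/V,z_0\}$ we get $\psi\le(2+U+V)/\ell$. So on $\{l\le U<l+1\}$ we have $d\le d_l:=bV\min\{1,(3+l+V)/\ell\}$. Since $L'$ is nondecreasing and $d_l\le c_0V$,
$$\int_l^{l+1}\{L'(u-c_0V+d_l)-L'(u-c_0V)\}\,du\le d_l\{L'(l+1)-L'(-c_0V)\}.$$
The expectation above is therefore at most $C\sum_{l\ge0}e^{-(1-a)l}E[d_l^2(1+V)^p]\le Cb^2/\ell^2$. The theorem follows on taking $b$ small. \eop

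\subsection{Removing a small excess of risk}
From now on $\sigma_i$ is not minimal. Fix $j_0\prec i$ such that $\sigma_{j_0}$ is minimal, and write $\tau,T_*,m_*$ for $\sigma_{j_0},T_{j_0},m_{j_0}$. Then $\tau\le\sigma$, and a point of $\Omega$ stays in $\Omega$ when $\tau$ is decreased. Let $\bar T=T+\sum_{j\prec i}T_j$.

\begin{lemma}\label{ui}
Let $Q=(1+U+\bar T/\sigma)^2+(\sigma/\bar T)^{1/2}$. There is a constant $C$ such that $E_\omega[QL_\delta]\le C$ for all $\omega\in\Omega$ and all estimators $\delta\le X$ with $G_\delta\ge-1$ on $\Omega$.
\end{lemma}
\pf We have $L_\delta\le L(U)+L^-(\omega)$, where $L^-(\omega)=L(-(\theta-\delta)^+/\sigma)$. Since $V\le\bar T/\sigma\le\sum_jV_j$, we have $E[QL(U)]\le C$.

Let $\omega'\in\Omega$ be obtained from $\omega$ by doubling all the scales. Then $p_\omega/p_{\omega'}=C\exp\{-\sum_j(U_j+V_j)/2\}$, and $L^-(\omega)\le C(1+L^-(\omega'))$ by (C2). Hence
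$$E_\omega[(1+U+\bar T/\sigma)^2L^-(\omega)]\le C(1+R(\omega',\delta))\le C.$$

Now let $0<\rho\le1$. Put $\tilde\sigma_j=\min(\sigma_j,\rho\sigma)$ if $j=i$ or $j\prec i$, and $\tilde\sigma_j=\sigma_j$ otherwise. These scales satisfy the order restriction. Take independent variables $Z_j$, where $Z_j$ is zero with probability $\tilde\sigma_j/\sigma_j$ and is otherwise exponential with mean $\sigma_j$. By Laplace transforms, $Z_j+\tilde\sigma_jU_j$ has the law of $\sigma_jU_j$. Let $\tilde\omega=(\theta_j+Z_j,\tilde\sigma_j)_j$. The $X_j$ have the same joint density under $p_\omega$ and under the mixture $E_Zp_{\tilde\omega}$. Comparing the gamma densities of the $T_j$ then gives
$$p_\omega\le e\rho^mE_Zp_{\tilde\omega}\qquad\text{on }\{\bar T\le\rho\sigma\}.$$
Also $L^-(\omega)\le L^-(\tilde\omega)$. Thus $E_\omega[L^-(\omega)\one(\bar T\le\rho\sigma)]\le e\rho^m(R_0+1)$. Since $m\ge1$, a sum over $\rho=2^{-l}$, $l\ge0$, bounds $E_\omega[(\sigma/\bar T)^{1/2}L^-(\omega)]$. \eop

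The next lemma joins two estimators according to the size of $\tau$. Its point is that the transition creates no excess of risk.

\begin{lemma}\label{splice}
Let $\delta\le X$ have bounded risk and let $\delta_1\le X$ be minimax. For $y\in(0,\infty]$ there is an estimator $\delta^y\le X$, jointly measurable in $y$ and the data, such that on $\Omega$
$$G_{\delta^y}\ge uG_\delta+(G_{\delta_1}-m_*R_0u)^+,\qquad u=\frac\tau{\tau+y}.$$
\end{lemma}
\pf For $y=\infty$ take $\delta_1$. For $y<\infty$, let $\delta_{[z]}$ be $\delta$ evaluated with $T_*-z$ in place of $T_*$, and put
$$\chi(z)=y^{-1}e^{-z/y}(1-z/T_*)^{m_*-1}\one(0<z<T_*).$$
Since $\int\chi\le1-e^{-T_*/y}$, the estimator
$$\delta^y=\int\chi(z)\delta_{[z]}\,dz+e^{-T_*/y}\delta_1+\Big(1-e^{-T_*/y}-\int\chi\Big)\delta_0$$
is a convex combination. It is finite almost everywhere, because bounded risk makes $\delta$ locally integrable. By convexity,
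$$G_{\delta^y}\ge E\int\chi(z)(L_{\delta_0}-L_{\delta_{[z]}})\,dz+E\big[e^{-T_*/y}(L_{\delta_0}-L_{\delta_1})\big].$$
The density $f_\tau$ of $T_*$ satisfies, for $0<z<t$,
$$(1-z/t)^{m_*-1}f_\tau(t)=e^{-z/\tau}f_\tau(t-z),\qquad e^{-t/y}f_\tau(t)=(1-u)^{m_*}f_{(1-u)\tau}(t).$$
As $\delta_0$ does not involve $T_*$, the first term equals $G_\delta\int_0^\infty y^{-1}e^{-z/y-z/\tau}dz=uG_\delta$. The second term equals $(1-u)^{m_*}$ times the gain of $\delta_1$ at the point where $\tau$ is replaced by $(1-u)\tau$. That point lies in $\Omega$, so the term is nonnegative. It is also at least $(1-u)^{m_*}R_0-R(\omega,\delta_1)\ge G_{\delta_1}-m_*R_0u$. \eop

Let $\gamma$ be a function on $\Omega$, to be regarded as a required gain. We assume that
\begin{equation}\label{target}
0\le\gamma\le\kappa G_{\delta^\sharp}\quad\text{for some minimax estimator }\delta^\sharp\text{ and some }\kappa\in(0,1).
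\end{equation}
The choice $\gamma=0$ is allowed.

\begin{theorem}\label{repair}
Suppose that $\sigma_i$ is not minimal and that $\gamma$ satisfies (\ref{target}). There is a constant $C_0$ with the following property. If $0<\varepsilon\le1$ and $\delta\le X$ satisfies $G_\delta\ge\gamma-\varepsilon$ on $\Omega$, then some estimator $\tilde\delta\le X$ satisfies, on $\Omega$,
$$G_{\tilde\delta}\ge\gamma\quad\text{and}\quad G_{\tilde\delta}\ge G_\delta-\varepsilon W,\qquad\text{where }W=C_0(1+\log^2r+\log^2\tau).$$
\end{theorem}
\pf We may assume $\delta^\sharp\le X$. Put $q=\sqrt\kappa$ and $\delta_1=q\delta^\sharp+(1-q)\delta_S$. By Theorem \ref{slack},
\begin{equation}\label{seed}
qG_{\delta_1}\ge\gamma+2w,\qquad w=w_1/\ell^2,\quad w_1=q(1-q)w_0/2 .
\end{equation}
Let $K=6/w_1$. Let $N\ge1$ be a large constant; the requirements on it below do not involve $\delta$, $\varepsilon$ or $\omega$. Put
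$$H(t)=N+\log^+(1/t),\quad h(t)=N+\log^+t,\quad x_1=K\varepsilon H(\tau)^2,\quad x_2=K\varepsilon h(r)^2 .$$
The restriction $\tau\le\sigma$ gives $\ell\le H(\tau)+h(r)$, and therefore
\begin{equation}\label{key}
(x_1+x_2)w\ge3\varepsilon .
\end{equation}
We use the function $\alpha(x)=x/(1+x)$. For $\rho,x>0$, the ratio $\alpha(\rho x)/\alpha(x)$ lies between $1$ and $\rho$.

\emph{Step 1: small values of $\tau$.} Let $y$ be a random variable in $(0,\infty]$, independent of the data, with
$$P(y>t)=\alpha(K\varepsilon H(t)^2),\qquad0<t<\infty .$$
Put $\delta_A=E_y\delta^y$, with $\delta^y$ and $u$ as in Lemma \ref{splice}, and let $\beta=1-E_yu$. Then
\begin{equation}\label{GA}
G_{\delta_A}\ge(1-\beta)G_\delta+E_y(G_{\delta_1}-m_*R_0u)^+ .
\end{equation}
In particular $G_{\delta_A}\ge-1$, and $\delta_A$ is finite almost everywhere.

Let $Z>0$ be independent of $y$, with distribution function $\alpha$. Then
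$$\beta=P(y>\tau Z)=E\alpha(K\varepsilon H(\tau Z)^2).$$
The ratio $H(\tau Z)^2/H(\tau)^2$ lies between $1/\zeta$ and $\zeta$, where $\zeta=(1+|\log Z|/N)^2$. Writing $\zeta_N=E\zeta$, we obtain
\begin{equation}\label{beta}
\beta\le\zeta_N\alpha(x_1),\qquad1-\beta\le\frac{\zeta_N}{1+x_1}.
\end{equation}
Since $\zeta_N\downarrow1$, we can choose $N$ so that
$$\zeta_N\le2,\qquad N\ge m_*R_0K,\qquad1-3t^{-1}\log t\ge(q\zeta_N)^{1/2}\ \text{ for all }t\ge N .$$

Abbreviate $H(\tau)$ to $H$ and let $P_1=P(y>\tau H^3)$. We have $H-3\log H\le H(\tau H^3)\le H$. Hence
$$\alpha(x_1)\ge P_1\ge q\zeta_N\alpha(x_1)\ge q\max\{\beta,\alpha(x_1)\}.$$
On $\{y>\tau H^3\}$ we have $u\le H^{-3}$. So, by (\ref{seed}), the last term of (\ref{GA}) is at least
$$P_1G_{\delta_1}-\frac{m_*R_0\alpha(x_1)}{H^3}\ge\beta\gamma+\alpha(x_1)w-\frac\varepsilon{1+x_1}.$$
Combining this with (\ref{GA}), (\ref{beta}) and $G_\delta\ge\gamma-\varepsilon$ gives the first of the inequalities
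\begin{equation}\label{stepA}
G_{\delta_A}\ge\gamma+\frac{x_1w-3\varepsilon}{1+x_1},\qquad G_{\delta_A}\ge G_\delta-2R_0x_1 .
\end{equation}
The second follows from $G_{\delta_A}\ge(1-\beta)G_\delta$ and $G_\delta\le R_0$.

\emph{Step 2: large values of $r$.} Put
$$\hat r=|X|+\bar T,\qquad\hat\alpha=\alpha(K\varepsilon h(\hat r)^2),\qquad\tilde\delta=(1-\hat\alpha)\delta_A+\hat\alpha\delta_1 .$$
Let $\alpha_2=\alpha(x_2)$ and $D=|\log(\hat r/r)|$. Then
$$|\hat\alpha-\alpha_2|\le\alpha_2\Big|\frac{h(\hat r)^2}{h(r)^2}-1\Big|\le\frac{\alpha_2(2D+D^2)}N\le\frac{32\alpha_2}N(e^{D/4}-1).$$
If $\hat r\ge r$, then $e^{D/4}-1\le\hat r/r-1\le(\sigma/r)(U+\bar T/\sigma)$. If $\hat r<r$, then $r-\hat r\le\sigma(1+U)$, and
$$e^{D/4}-1\le(r/\hat r)^{1/4}(1-\hat r/r)\le(\sigma/r)^{3/4}(\sigma/\bar T)^{1/4}(1+U).$$
In both cases $e^{D/4}-1\le(\sigma/r)^{1/2}Q$. Lemma \ref{ui} applies to $\delta_A$ and $\delta_1$, and $(\sigma/r)^{1/2}\ell^2$ is bounded. So, for $N$ large enough,
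$$E\big[|\hat\alpha-\alpha_2|(L_{\delta_A}+L_{\delta_1})\big]\le C\alpha_2N^{-1}(\sigma/r)^{1/2}\le\alpha_2w .$$
By convexity and (\ref{seed}),
$$G_{\tilde\delta}\ge(1-\alpha_2)G_{\delta_A}+\alpha_2(G_{\delta_1}-w)\ge(1-\alpha_2)G_{\delta_A}+\alpha_2(\gamma+w).$$
Now (\ref{stepA}) and (\ref{key}) give
$$G_{\tilde\delta}-\gamma\ge\frac{x_1w-3\varepsilon+(1+x_1)x_2w}{(1+x_1)(1+x_2)}\ge0 .$$
Finally $G_{\tilde\delta}\ge G_{\delta_A}-R_0x_2\ge G_\delta-2R_0(x_1+x_2)$, which is the second assertion. \eop

\begin{remark}\rm
The order restriction is decisive in (\ref{key}). The gain of $\delta_S$ is small only when $r/\sigma$ is large. Since $\sigma\ge\tau$, this happens only when $\tau$ is small or $r$ is large, and the two steps handle these two cases.
\end{remark}

\subsection{A class of proper Bayes minimax estimators}
\begin{theorem}\label{main}
Suppose that $\sigma_i$ is not minimal, $L$ satisfies (C1)--(C2), and $\gamma$ satisfies (\ref{target}). Let $\pi$ be a probability measure with a positive Lebesgue density on $\Omega$, such that
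\begin{equation}\label{moment}
\int\Big\{\log^2(1+|\mu_i|)+\sum_{j=1}^k\log^2\sigma_j\Big\}\,d\pi<\infty .
\end{equation}
Among the estimators with $G_\delta\ge\gamma$ on $\Omega$ there is one, $\delta^*$, with the least Bayes risk under $\pi$. There is a finite measure $\Lambda$ on $\Omega$ such that $\delta^*$ is the almost everywhere unique Bayes estimator for the proper prior
$$\frac{\pi+\Lambda}{1+\Lambda(\Omega)} .$$
In particular, $\delta^*$ is proper Bayes, minimax and admissible.
\end{theorem}
\pf The constraint is satisfied by $\delta^\sharp$. Lemma \ref{compact}, applied to a minimizing sequence, gives a minimizer $\delta^*\le X$. It is minimax by Theorem \ref{minimax}. By (\ref{moment}), $M=\int W\,d\pi$ is finite.

\emph{Construction of $\Lambda$.} The set $\Omega$ is closed in $(\mathbb R\times(0,\infty))^k$, so it is locally compact. Let $\mathcal C$ be the space of continuous functions on $\Omega$ that vanish at infinity, and put
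$$\mathcal K=\{f\in\mathcal C:\ G_\delta\ge G_{\delta^*}-f\text{ on }\Omega\text{ for some estimator }\delta\le X\}.$$
This set is convex and contains $0$. Consider the sublinear functional
$$\mathcal P(f)=\int f\,d\pi+M\sup f^+ .$$
Let $f\in\mathcal K$ have $\varepsilon=\sup f^+\le1$, and let $\delta$ correspond to $f$. Then $G_\delta\ge\gamma-\varepsilon$. Theorem \ref{repair} gives an estimator $\tilde\delta$ that satisfies the constraint and has $G_{\tilde\delta}\ge G_{\delta^*}-f-\varepsilon W$; if $\varepsilon=0$, take $\tilde\delta=\delta$. Integrating against $\pi$ and using the optimality of $\delta^*$, we get $\mathcal P(f)\ge0$. Since $tf\in\mathcal K$ for $f\in\mathcal K$ and $0<t<1$, it follows that $\mathcal P\ge0$ on all of $\mathcal K$.

By the Mazur--Orlicz form of the Hahn--Banach theorem \cite{MO}, for a sublinear functional $\mathcal P$ and a nonempty convex set $\mathcal K$ there is a linear functional $\lambda\le\mathcal P$ with $\inf_{\mathcal K}\lambda=\inf_{\mathcal K}\mathcal P$. Here $\lambda(f)-\int f\,d\pi\le M\sup f^+$, so the left side is a positive linear functional of norm at most $M$. By the Riesz representation theorem it is given by a measure $\Lambda$ with $\Lambda(\Omega)\le M$. Putting $\Pi=\pi+\Lambda$, we have
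\begin{equation}\label{dual}
\int f\,d\Pi\ge0\qquad\text{for all }f\in\mathcal K .
\end{equation}

\emph{The Bayes property.} For a data point $\xi=(x_j,t_j)_j$ and an action $s$, put
$$\rho(\xi,s)=\int L\Big(\frac{s-\theta}\sigma\Big)p_\omega(\xi)\,d\Pi(\omega).$$
Let $B$ be a compact subset of the sample space $(\mathbb R\times(0,\infty))^k$. By (\ref{growth}), for $\xi\in B$ and $d$ in a bounded subset of $[0,\infty)$,
\begin{equation}\label{env}
\Big\{1+L\Big(\frac{x_i-d-\theta}\sigma\Big)\Big\}p_\omega(\xi)\le C\prod_{j=1}^k\frac{\one(x_j>\theta_j)}{\sigma_j^{m_j+1}}\exp\Big\{-\frac{t_j/2+(1-a)(x_j-\theta_j)}{\sigma_j}\Big\}.
\end{equation}
The right side is bounded. It tends to zero, uniformly on $B$, as $\omega$ leaves the compact subsets of $\Omega$. By dominated convergence, the functions
$$f_0(\omega)=E_\omega[\one_BL_{X-d}],\qquad f_l(\omega)=E_\omega[\one_B\min(L_{\delta^*},l)],\quad l\ge1,$$
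belong to $\mathcal C$. The estimator equal to $X-d$ on $B$ and to $\delta^*$ elsewhere shows that $f_0-f_l\in\mathcal K$. Apply (\ref{dual}) and let $l\to\infty$ to obtain
$$\int_B\rho(\xi,\delta^*(\xi))\,d\xi\le\int_B\rho(\xi,x_i-d)\,d\xi<\infty .$$
The compact set $B$ is arbitrary. So for almost every $\xi$ we have $\rho(\xi,\delta^*(\xi))\le\rho(\xi,x_i-d)$ for all rational $d\ge0$. The function $\rho(\xi,\cdot)$ is finite and continuous on $(-\infty,x_i]$ by (\ref{env}), and $\rho(\xi,s)>\rho(\xi,x_i)$ for $s>x_i$. Thus $\delta^*$ minimizes the posterior loss almost everywhere.

\emph{Uniqueness and admissibility.} Let $s_1<s_2\le x_i$. Since $\pi$ has a positive density, the posterior gives positive mass to $\{s_1<\theta<s_2\}$. For such $\theta$, the convex function $s\mapsto L((s-\theta)/\sigma)$ is not affine on $[s_1,s_2]$, by (C1). Hence $\rho(\xi,\cdot)$ is strictly convex on $(-\infty,x_i]$, and the Bayes estimator is unique almost everywhere. Any estimator whose risk is nowhere larger than that of $\delta^*$ is also Bayes, and so equals $\delta^*$ almost everywhere. Therefore $\delta^*$ is admissible. \eop

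\begin{corollary}\label{retain}
Suppose that $\sigma_i$ is not minimal and $L$ satisfies (C1)--(C2). For every minimax estimator $\delta^\sharp$ of $\mu_i$ and every $\kappa\in(0,1)$, there is an admissible proper Bayes estimator $\delta^*$ such that
$$R_0-R(\omega,\delta^*)>\kappa\{R_0-R(\omega,\delta^\sharp)\}\qquad\text{for all }\omega\in\Omega .$$
In particular, $\delta^*$ has strictly smaller risk than the BAEE at every parameter point.
\end{corollary}
\pf Let $q=\sqrt\kappa$ and $\delta_1=q\delta^\sharp+(1-q)\delta_S$. Then $\delta_1$ is minimax, so $\gamma=qG_{\delta_1}$ satisfies (\ref{target}), with $\delta_1$ and $q$ in place of $\delta^\sharp$ and $\kappa$. By Theorem \ref{slack}, $\gamma>\kappa G_{\delta^\sharp}$ everywhere. Apply Theorem \ref{main} with any $\pi$ that meets its conditions. \eop

Together with Theorem \ref{neg}, this gives the following characterization.
\begin{corollary}\label{iff}
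Under the loss $(\delta-\mu_i)^2/\sigma_i^2$, a proper Bayes minimax estimator of $\mu_i$ exists if and only if $j\prec i$ for some $j$.
\end{corollary}

\begin{example}\rm
Let $k=2$, $\sigma_1\le\sigma_2$ and $L(t)=t^2$. The Stein-type estimator
$$X_{2(1)}-\max\Big\{\frac{T_2}{n_2^2},\ \frac{T_1+T_2}{n_2(n_1+n_2-1)}\Big\}$$
of \cite{VMS,PPBG} dominates the BAEE of $\mu_2$. By Corollary \ref{retain}, some admissible proper Bayes estimator achieves more than $99\%$ of its risk improvement at every $(\mu_1,\mu_2,\sigma_1,\sigma_2)\in\Omega$. For $\mu_1$, every proper Bayes estimator has larger risk than the BAEE somewhere in $\Omega$.
\end{example}

\begin{example}\rm
Let $\sigma_1\le\cdots\le\sigma_k$ and $i\ge2$. Let $L$ be absolute error, or the linex loss with $0<a<n_i$. Take for $\pi$ independent normal laws for the $\mu_j$ and inverse gamma laws for the $\sigma_j$, conditioned on the order. Then (\ref{moment}) holds. With $\gamma=0$, the estimator $\delta^*$ solves the problem of Hodges and Lehmann \cite{HL52} at the exact minimax bound. By Theorem \ref{main} it is the Bayes estimator for a mixture of $\pi$ and another proper prior, and $\pi$ has positive weight in this mixture.
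\end{example}

\section{Application to special sampling schemes}\label{s4}
In each scheme below, $r_j\ge2$ values are observed from population $j$, independently across populations. The sufficient statistic has the form (\ref{model}) with $m_j=r_j-1$. Hence Theorems \ref{neg} and \ref{main} and Corollaries \ref{retain} and \ref{iff} hold as stated.

\subsection{Type-II censoring}
Suppose that the first $r_j$ failure times among $n_j$ units are observed. Then (\ref{model}) holds with
$$T_j=\sum_{l=1}^{r_j}(X_{j(l)}-X_{j(1)})+(n_j-r_j)(X_{j(r_j)}-X_{j(1)}).$$

\subsection{Progressive type-II censoring}
Suppose that $n_j$ units are put on test, and that a fixed number $R_{jl}$ of survivors is withdrawn at the $l$-th observed failure time $X_{j(l)}$, where $\sum_{l=1}^{r_j}(R_{jl}+1)=n_j$. Then (\ref{model}) holds with
$$T_j=\sum_{l=1}^{r_j}(R_{jl}+1)(X_{j(l)}-X_{j(1)}).$$

\subsection{Record values}
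Suppose that the first $r_j$ upper records are observed. Let $X_{j(1)}$ be the first record and let $T_j$ be the last record minus the first. Then (\ref{model}) holds with $n_j=1$. In this case (C2) requires $a<1$.

\section{Conclusion}\label{s5}
Under scaled squared error loss, the location parameter of an exponential population has a proper Bayes minimax estimator exactly when its scale is known to be at least as large as another scale. In that case, for every loss satisfying (C1)--(C2), requiring a proper prior and admissibility costs an arbitrarily small fraction of any attainable improvement over the BAEE. Three questions remain open. We have not found a prior of this kind in closed form. We do not know whether $\kappa=1$ can be allowed in Corollary \ref{retain} with a weak inequality. For a minimal scale, nonexistence has been proved only under squared error loss.

\end{document}
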